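# A SHARP OSGOOD CONDITION FOR FORWARD-BACKWARD SPLITTING WITH A SUBDIFFERENTIAL IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a solvable inclusion $0\in Ap+Bp$ in a Hilbert space, where $B$ is a convex subdifferential and $A$ is a single-valued maximal monotone operator whose domain contains that of $B$. The operator $A$ may be discontinuous and unbounded, and $A+B$ need not be maximal. We assume that, on bounded sets, $\|Ax\|$ is at most $\psi(|Bx|)$ plus a constant, where $\psi$ is nondecreasing and $|Bx|$ is the least norm in $Bx$. If $\int_0^\infty ds/(1+\psi(s))=\infty$, an explicit method with one forward step, one backward step and an arbitrary fixed resolvent parameter converges strongly. If the integral is finite, there is a strongly convex problem in the class whose solution no linear-span forward-backward method can approach from the origin. For a normalized class of strongly monotone problems, we bound the worst-case error after $N$ forward steps from above in terms of the integral of $1/\psi$. When $\psi(s)\ge2(1+s)$, we give a lower bound of the same form for linear-span methods.

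**Key words:** Monotone variational inclusion · forward-backward splitting · unbounded operator · Osgood condition · lower complexity bound.

**2010 AMS Mathematics Classification:** 47H05, 47J25, 65K15, 90C25.

## 1. Introduction

Let $H$ be a real Hilbert space. We want to find $p\in H$ with

$$0\in Tp,\qquad T=A+B, \tag{1.1}$$

for two maximal monotone operators $A$ and $B$, the first of which is single valued on its domain $\mathcal D(A)$. The solution set $\Gamma=T^{-1}0$ is always supposed to be nonempty. The available operations are the forward step $x\mapsto Ax$ and the backward step $J_r=(I+rB)^{-1}$, $r>0$.

With $T_r=J_r(I-rA)$, the classical forward-backward method reads

$$x^{k+1}=T_{r_k}x^k. \tag{1.2}$$

For an $\alpha$-inverse strongly monotone $A$, Takahashi, Wong and Yao [22] obtained strong convergence of its anchored version

$$x^{k+1}=t_ku+(1-t_k)T_{r_k}x^k \tag{1.3}$$

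with resolvent parameters that are bounded away from zero and have bounded variation. Buong and Hoai [10] allowed summable $r_k$ by using the products $T_{r_1}\cdots T_{r_k}$. Writing $|Bx|=\inf\{\|b\|:b\in Bx\}$, they assumed

**(d)** $\|Ax\|$ and $|Bx|$ are bounded by a nondecreasing function of $\|x\|$.

Anh and Hoai [3] removed (d), and allowed arbitrary $r_k\in(0,\alpha)$, by inserting one step with a fixed parameter $c\in(0,\alpha)$:

$$x^{k+1}=T_{r_k}T_c(I-t_kF)x^k. \tag{1.4}$$

As in Yamada's hybrid steepest descent method [24], the limit is the point $p_*\in\Gamma$ determined by

$$\langle Fp_*,p_*-p\rangle\le0\quad\text{for all }p\in\Gamma. \tag{1.5}$$

The paper [3] poses (1.1) without any regularity of $A$ and points out that $T$ may fail to be maximal. Its theorems, however, require $A$ to be inverse strongly monotone on $H$. In that case $T$ is maximal, and the half of (d) that concerns $A$ holds automatically. This leaves the question of how large $A$ may be, compared with $B$, before forward and backward steps become unable to solve (1.1).

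The known ways of dispensing with inverse strong monotonicity do not answer this question. Tseng's method [23] and the methods in [7, 14, 16] rely on continuity of $A$, in a uniform form when the dimension is infinite. Passty's ergodic theorem for (1.2) [18] assumes that $T$ is maximal and that the computed forward values are bounded. The variant in [15] uses enlargements and the extended sum, and also has a boundedness hypothesis on the computed values. Grimmer and Li [13] treat finite-dimensional non-Lipschitz minimization, with squared subgradient norms controlled by an objective gap. Relative bounds such as $\|Ax\|\le\kappa|Bx|+\varphi(\|x\|)$ are familiar from perturbation theory [11], and related bounds occur for implicit-explicit time stepping [1]. There the constant $\kappa$ has to be small.

We answer the question when $B=\partial g$ for a proper lower semicontinuous convex function $g$. This case includes variational inequalities, mixed variational inequalities and composite convex minimization. For a nondecreasing function $\psi:[0,\infty)\to[0,\infty)$, we replace (d) by

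**(d$_\psi$)** $\mathcal D(B)\subseteq\mathcal D(A)$, and there is a nondecreasing $\varphi:[0,\infty)\to[0,\infty)$ such that
$$\|Ax\|\le\psi(|Bx|)+\varphi(\|x\|)\quad\text{for all }x\in\mathcal D(B).$$

The deciding property is Osgood's condition, known from the global existence theory of ordinary differential equations:

**(o)** $\displaystyle\int_0^\infty\frac{ds}{1+\psi(s)}=\infty$.

Let $F:H\to H$ be Lipschitz continuous and $\eta$-strongly monotone. Choose any $c>0$ and $z^1\in H$, put $\tau_1=1$, and iterate

$$\begin{aligned}
&x^k=J_cz^k,\qquad b^k=(z^k-x^k)/c,\qquad t_k=\tau_k^{-1/2},\\
&d^k=Ax^k+b^k+t_kFx^k,\qquad \rho_k=\lambda_k/\max\{1,\|d^k\|\},\\
&z^{k+1}=z^k-\rho_kd^k,\qquad \tau_{k+1}=\tau_k+\rho_k,
\end{aligned} \tag{1.6}$$

where

**($\lambda$)** $\lambda_k\in(0,1]$, $\sum_k\lambda_k=\infty$ and $\sum_k\lambda_k^2<\infty$.

The method needs no line search and no knowledge of $\psi$ or $\varphi$. For $B=\partial g$ we prove the following.

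- Under (d$_\psi$), (o) and ($\lambda$), the sequence $\{x^k\}$ converges strongly to $p_*$, whether or not $T$ is maximal (Theorem 3.1). In particular, every finite relative bound $\kappa$ is admissible.
- For each $\psi$ violating (o), some strongly convex problem satisfying (d$_\psi$) defeats every method that starts at the origin and forms linear combinations of forward and backward steps (Theorem 3.2).
- On a normalized strongly monotone class with $\psi(s)\ge2(1+s)$, the integral of $1/\psi$ bounds the best worst-case error of such methods from both sides (Theorem 3.3).
- On the corresponding class with $\psi(s)=\kappa s+2$ and $\kappa>1$, the best exponent of decay of the squared error lies between $1/(2\kappa-1)$ and $\log_2(1+1/\kappa)$ (Theorem 3.4).

The components of (1.6) have precedents. The vector $Ax^k+b^k$ is the value at $z^k$ of Robinson's normal map [21]. Relaxed iterations of this map are studied in [4] for inverse strongly monotone $A$. Qiu, Jiang and Milzarek [20] use it with a fixed proximal parameter and vanishing steps for Lipschitz gradients. The normalization of the step comes from subgradient methods [2], and the slowly vanishing term $t_kF$ from iterative regularization [9]. Our Lyapunov function is that of mirror descent [17]; see also [5]. What is new, to our knowledge, is the criterion (o), its necessity, and the complexity bounds.

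Section 2 contains the auxiliary results, and Section 3 the four theorems. Section 4 gives two examples that can be computed in closed form.

## 2. Preliminaries

From now on, except in Example 4.2, $B=\partial g$ with $g$ proper, lower semicontinuous and convex. The operator $A$ is single valued and maximal monotone, $\Gamma\neq\emptyset$, and (d$_\psi$) holds.

**Lemma 2.1** (see [8, Chapter II]). *Let $M$ be maximal monotone.*

(i) *If $y_n\in Mx_n$, $x_n\to x$ and $y_n\rightharpoonup y$, then $y\in Mx$.*

(ii) *For $s>0$, both $(I+sM)^{-1}$ and $I-(I+sM)^{-1}$ are nonexpansive.*

(iii) *If $q\in\mathcal D(M)$, then $(q-(I+sM)^{-1}q)/s$ converges strongly, as $s\downarrow0$, to the element of least norm in $Mq$.*

**Definition 2.1.** For $x\in\mathcal D(B)$ and $q\in H$, let
$$\ell_x(q)=\langle Ax,q-x\rangle+g(q)-g(x).$$
For $q\in\operatorname{dom}g$ and $z\in H$, put $x=J_cz$ and $b=(z-x)/c\in Bx$, and let
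$$G(q,z)=g(q)-g(x)-\langle b,q-x\rangle\ge0,\qquad D(q,z)=\tfrac12\|x-q\|^2+cG(q,z).$$

With this notation,

$$\langle Ax+b,x-q\rangle=G(q,z)-\ell_x(q). \tag{2.1}$$

The next lemma is the usual estimate of mirror descent.

**Lemma 2.2.** *For $q\in\operatorname{dom}g$ and $z,z'\in H$,*
$$D(q,z')\le D(q,z)+\langle z'-z,J_cz-q\rangle+\tfrac12\|z'-z\|^2.$$

*Proof.* Let $x=J_cz$, $x'=J_cz'$ and $h=\frac12\|\cdot\|^2+cg$. Then $z\in\partial h(x)$ and $D(q,z)=h(q)-h(x)-\langle z,q-x\rangle$. Since $h$ is $1$-strongly convex,
$$\begin{aligned}
D(q,z')-D(q,z)&=\langle z'-z,x'-q\rangle-\big[h(x')-h(x)-\langle z,x'-x\rangle\big]\\
&\le\langle z'-z,x-q\rangle+\langle z'-z,x'-x\rangle-\tfrac12\|x'-x\|^2.
\end{aligned}$$
The last two terms add up to at most $\frac12\|z'-z\|^2$. □

The following Minty-type description of $\Gamma$ takes the place of the maximality of $T$. Its first step is a paramonotonicity argument; compare [6].

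**Lemma 2.3.** *We have $\Gamma=\{q\in H:\ell_x(q)\le0\text{ for all }x\in\mathcal D(B)\}$. In particular, $\Gamma$ is closed and convex, and* (1.5) *has a unique solution $p_*$.*

*Proof.* Fix $p\in\Gamma$. From $-Ap\in\partial g(p)$ we obtain

$$\ell_p\ge0\ \text{ on }H,\qquad \ell_x(p)\le-\langle Ax-Ap,x-p\rangle\le0\ \text{ for }x\in\mathcal D(B). \tag{2.2}$$

This gives one inclusion.

Conversely, let $\ell_x(q)\le0$ for all $x\in\mathcal D(B)$. Taking $x=p$, we see that $q$ minimizes $\ell_p$. Hence $-Ap\in\partial g(q)$, so that $q\in\mathcal D(B)\subseteq\mathcal D(A)$. For $s>0$ put
$$x_s=J_s(q-sAq),\qquad v_s=(q-x_s)/s,\qquad b_s=v_s-Aq\in Bx_s.$$
Apply Lemma 2.1(iii) to the operator $x\mapsto Bx+Aq$. It shows that $v_s\to v\in Tq$ as $s\downarrow0$. Thus $x_s\to q$ and $b_s$ stays bounded. By (d$_\psi$), $Ax_s$ stays bounded as well. Lemma 2.1(i) and the single-valuedness of $A$ then give $Ax_s\rightharpoonup Aq$. Finally,
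$$0\ge\ell_{x_s}(q)\ge\langle Ax_s+b_s,q-x_s\rangle=s\langle Ax_s-Aq+v_s,v_s\rangle.$$
Dividing by $s$ and letting $s\downarrow0$ yields $\|v\|^2\le0$. So $q\in\Gamma$.

Each $\ell_x$ is convex and lower semicontinuous, so $\Gamma$ is closed and convex. The assertion on (1.5) follows because $F$ is Lipschitz continuous and strongly monotone. □

If $T$ is not maximal, the regularized operator $T+tF$ need not have a zero. The following points serve as substitutes.

**Proposition 2.1.** *For each $t\in(0,1]$ there is $p_t\in\operatorname{dom}g$ such that*

$$\ell_x(p_t)+t\langle Fx,p_t-x\rangle+t\eta\|p_t-x\|^2\le0\quad\text{for all }x\in\mathcal D(B). \tag{2.3}$$

*Moreover, $\|p_t\|$ and $g(p_t)$ are bounded above on $(0,1]$, and $p_t\to p_*$ strongly as $t\downarrow0$.*

*Proof.* Let $\phi_x(q)$ denote the left side of (2.3) with $q$ in place of $p_t$. The function $\phi_x$ is lower semicontinuous and strongly convex. So $K_x=\{q:\phi_x(q)\le0\}$ is weakly compact.

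Let $\bar x=\sum_i\mu_ix_i$ be a finite convex combination of points of $\mathcal D(B)$, and put $w_i=Ax_i+tFx_i$. Then
$$\sum_i\mu_i\langle w_i,x_i-\bar x\rangle=\frac12\sum_{i,j}\mu_i\mu_j\langle w_i-w_j,x_i-x_j\rangle\ge t\eta\sum_i\mu_i\|x_i-\bar x\|^2.$$
Together with the convexity of $g$, this gives $\sum_i\mu_i\phi_{x_i}(\bar x)\le0$. Hence the convex hull of any finitely many $x_i$ is covered by the corresponding sets $K_{x_i}$. By the Knaster–Kuratowski–Mazurkiewicz lemma in Fan's form [12], weakly compact sets with this covering property have a common point. We call it $p_t$.

Taking $x=p_*$ in (2.3), we get

$$\ell_{p_*}(p_t)+t\eta\|p_t-p_*\|^2\le t\langle Fp_*,p_*-p_t\rangle. \tag{2.4}$$

Since $\ell_{p_*}\ge0$, it follows that $\|p_t-p_*\|\le\|Fp_*\|/\eta$ and $\ell_{p_*}(p_t)\le\|Fp_*\|^2/\eta$. This proves the two bounds.

Suppose that $p_t\rightharpoonup q$ along a sequence $t\downarrow0$. By (2.3) and weak lower semicontinuity, $\ell_x(q)\le0$ for all $x\in\mathcal D(B)$. So $q\in\Gamma$ by Lemma 2.3. Consequently (1.5) gives $\limsup_{t\downarrow0}\langle Fp_*,p_*-p_t\rangle\le0$, and (2.4) implies $p_t\to p_*$. □

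The negative results use the linear-span model of first-order methods.

**Definition 2.2.** Let $W_0=\{0\}$. For $j\ge0$, let $W_{j+1}$ be the linear span of $W_j$ and one further vector, which is either

- a forward step $Aw$ with $w\in W_j\cap\mathcal D(A)$, or
- a backward step $J_rw$ with $w\in W_j$ and $r>0$.

A point is *reachable* if it lies in some $W_j$ for some such choices. It is *$N$-reachable* if at most $N$ of the steps used are forward steps.

No restriction is placed on how the coefficients and the parameters $r$ are chosen. Thus the definition allows inertia, averaging, line searches and unlimited memory. It covers (1.2)–(1.4), (1.6) and Tseng's forward-backward-forward step, when the starting point and the anchor are $0$ and $F=I$.

Our hard problems are built from maxima of linear functions, as in the classical lower bounds for nonsmooth minimization [17]. We need a smoothing of the maximum that resolves ties in favour of the smallest positive index.

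**Lemma 2.4.** *Let the index set be $\{0,1,2,\dots\}$ or $\{1,\dots,M\}$, and let $\Delta$ be the set of probability vectors on it. For $\theta>0$ put $\delta_0=0$, $\delta_n=\theta2^{-n}$ for $n\ge1$, and*
$$Q_\theta(\mu)=\sum_n\delta_n\big(\mu_n^2/4-\mu_n\big).$$
*Then $Q_\theta$ is strictly convex on $\Delta$, and $-\theta\le Q_\theta\le0$ there.*

*Let $(l_n)$ be bounded, and let $i\ge1$ be an index with $l_n\le l_i$ for all $n>i$. Then $\sum_n\mu_nl_n-Q_\theta(\mu)$ has a unique maximizer $\mu$ in $\Delta$, and $\mu_n=0$ for $n>i$. When the index $0$ is present, we also have:*

(i) *if $l_0\le l_i$, then $\mu_0=0$;*

(ii) *if $l_0\ge l_n+\theta/2$ for all $n\ge1$, then $\mu_0=1$.*

*Proof.* The bounds on $Q_\theta$ are immediate. Strict convexity holds because the coordinates with $n\ge1$ determine $\mu\in\Delta$. It implies uniqueness of the maximizer.

The partial derivatives of the objective are $\pi_n=l_n+\delta_n(1-\mu_n/2)$. By concavity, $\mu$ is a maximizer provided that there is a number $\pi$ with $\pi_n\le\pi$ for all $n$ and with equality wherever $\mu_n>0$.

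Let $\mu$ maximize the objective over the probability vectors supported in $\{n\le i\}$. The optimality conditions of this finite-dimensional problem provide such a $\pi$ for the indices $n\le i$. For $n>i$,
$$\pi_n=l_n+\delta_n\le l_i+\delta_i/2\le\pi_i\le\pi.$$
So $\mu$ is the maximizer over $\Delta$. In case (i) we have $\pi_0=l_0<\pi$, whence $\mu_0=0$. In case (ii) the vector with $\mu_0=1$ satisfies the criterion with $\pi=l_0$. □

## 3. Main Results

We begin with the sufficiency of (o).

**Theorem 3.1.** *Let $B=\partial g$, let $A$ be single valued and maximal monotone, and let $\Gamma\ne\emptyset$. Let $F$ be Lipschitz continuous and $\eta$-strongly monotone on $H$. Assume* (d$_\psi$), (o) *and* ($\lambda$). *Then, for every $c>0$ and $z^1\in H$, the sequence $\{x^k\}$ in* (1.6) *converges strongly to the solution $p_*\in\Gamma$ of* (1.5).

*Proof.* The method is well defined, since $x^k\in\mathcal D(B)\subseteq\mathcal D(A)$. We have $0<\rho_k\le1$ and $\|z^{k+1}-z^k\|\le\lambda_k$, and $\{t_k\}$ decreases from $t_1=1$.

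*Step 1: the sequence $\{x^k\}$ is bounded.* By Proposition 2.1, there is a constant $M$ such that $\|Fp_t\|^2/(2\eta)\le M$ and $D(p_t,z^1)\le M$ for all $t\in(0,1]$. Fix $n$, and write $q=p_{t_n}$ and $D_k=D(q,z^k)$. For every $x\in H$,
$$\langle Fx,x-q\rangle\ge\eta\|x-q\|^2-\|Fq\|\|x-q\|\ge\tfrac\eta2\|x-q\|^2-M.$$
Put $a=\min\{1,\eta,1/c\}$. For $k\le n$, we obtain from (2.1) and (2.3) that
$$\begin{aligned}
\langle d^k,x^k-q\rangle&\ge G(q,z^k)+t_n\eta\|x^k-q\|^2+(t_k-t_n)\langle Fx^k,x^k-q\rangle\\
&\ge G(q,z^k)+\tfrac12\eta t_k\|x^k-q\|^2-M(t_k-t_n)\\
&\ge at_kD_k-M(t_k-t_n).
\end{aligned}$$
Lemma 2.2 therefore gives
$$D_{k+1}\le(1-a\rho_kt_k)D_k+a\rho_kt_k\cdot\frac Ma\Big(1-\frac{t_n}{t_k}\Big)+\frac{\lambda_k^2}2.$$
We iterate this inequality from an index $m$, using $t_n\le t_k\le t_m$. For $1\le m\le j\le n$ the result is

$$D_j\le e^{-at_n(\tau_j-\tau_m)}D_m+\frac Ma\Big(1-\frac{t_n}{t_m}\Big)+\sum_{k\ge m}\lambda_k^2. \tag{3.1}$$

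With $m=1$ we get $D_j\le K:=M+M/a+\sum_k\lambda_k^2$ for all $j\le n$. The constant $K$ does not depend on $n$. In particular $\|x^n-p_{t_n}\|^2\le2K$, so $R:=\sup_k\|x^k\|$ is finite.

*Step 2: $\tau_k\to\infty$.* Put
$$s_k=\frac1c\Big(\|z^1\|+R+\sum_{j<k}\lambda_j\Big),\qquad\omega(s)=1+s+\psi(s).$$
Then $s_k\to\infty$ and $|Bx^k|\le\|b^k\|\le s_k$. By (d$_\psi$) and Step 1, there is a constant $M_1$ with $\max\{1,\|d^k\|\}\le M_1\omega(s_k)$. Hence
$$\rho_k\ge\frac{c(s_{k+1}-s_k)}{M_1\omega(s_k)}\ge\frac c{M_1}\int_{s_k}^{s_{k+1}}\frac{ds}{\omega(s)}.$$

It remains to check that $\int^\infty ds/\omega(s)=\infty$. If $\psi(s)>s$ for all large $s$, then $\omega\le2(1+\psi)$ there, and (o) applies. Otherwise there are arbitrarily large $s\ge1$ with $\psi(s)\le s$. For each of them, the integral of $1/\omega$ over $[s/2,s]$ is at least $1/6$. So the integral diverges in both cases.

*Step 3: convergence.* Let $m=m(n)\le n$ be the first index with $\tau_m\ge\tau_n-\tau_n^{3/4}$. By Step 2, $m\to\infty$ and $t_n/t_m\to1$ as $n\to\infty$. For large $n$ we also have $\tau_m\le\tau_n-\tau_n^{3/4}+1$, so that
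$$t_n(\tau_n-\tau_m)\ge\tau_n^{1/4}-1\to\infty.$$
Now (3.1), with $j=n$ and $D_m\le K$, shows that $D(p_{t_n},z^n)\to0$. Thus $\|x^n-p_{t_n}\|\to0$. Since $t_n\to0$, Proposition 2.1 gives $x^n\to p_*$. □

**Remarks 1**

**1.1.** The choice $F=I-u$ gives convergence to the projection $P_\Gamma u$. The choice $F=I-f$, with a contraction $f$, gives the viscosity solution $p_*=P_\Gamma f(p_*)$.

**1.2.** The case $\psi=0$ already contains every monotone $A:H\to H$ that is uniformly continuous on bounded sets. Condition (o) also allows $\psi(s)=\kappa s$ and $\psi(s)=\kappa s\ln(e+s)$ with any $\kappa$. It excludes $\psi(s)=s^{1+\varepsilon}$ for $\varepsilon>0$.

**1.3.** For linear problems the inclusion of domains suffices. Let $B$ be nonnegative and self-adjoint, and let $Ax=Lx-y$, where $L$ is a maximal monotone linear operator with $\mathcal D(B)\subseteq\mathcal D(L)$. The closed graph theorem gives $\|Lx\|\le\kappa(\|Bx\|+\|x\|)$ for some $\kappa$. So Theorem 3.1 applies whenever $\Gamma\neq\emptyset$.

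**1.4.** The proof needs no uniform bound on $z^k$, $b^k$ or $Ax^k$. The fixed resolvent parameter enters in Step 2: one iteration changes $b^k$ by at most $\lambda_k/c$.

Next we show that (o) cannot be weakened, even by changing the method.

**Theorem 3.2.** *Let $\psi:[0,\infty)\to[0,\infty)$ be nondecreasing and violate* (o). *Then there are convex subdifferentials $A$ and $B$ in $\ell^2$ with the following properties. The operator $A$ is single valued and strongly monotone,* (d$_\psi$) *holds, and $\Gamma$ consists of one point $p$. All reachable points lie in a closed hyperplane at distance $1$ from $p$. In particular, no sequence of reachable points converges to a solution, even weakly.*

*Proof.* Let $e_0,e_1,\dots$ be the standard basis of $H=\ell^2$. For a number $\beta_0\ge1$, put
$$\alpha_0=\tfrac12,\qquad\beta_n=2^n\beta_0,\qquad\alpha_n=1+\psi(\beta_{n-1})\quad(n\ge1).$$
For $n\geq1$ we have $\beta_n/\alpha_n\le4\int_{\beta_{n-1}/2}^{\beta_{n-1}}ds/(1+\psi(s))$. Since (o) fails, we can fix $\beta_0$ so large that

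$$\sum_{n\ge1}\beta_n/\alpha_n\le\tfrac14. \tag{3.2}$$

Let
$$p=e_0+\sum_{n\ge1}e_n/\alpha_n,\qquad V=\{x\in H:x_0=0\},$$
and let $E$ be the subspace of finitely supported vectors in $V$. The distance from $p$ to $V$ is $1$.

*Step 1: the operator $B$.* For $x\in H$ write $w=x-x_0p$, and define
$$g(x)=\tfrac14|x_0|+\sum_{n\ge1}\beta_n|w_n|,\qquad B=\partial g.$$
If $b\in Bx$ and $w_n\ne0$, then varying the coordinate $x_n$ shows that $|b_n|=\beta_n$. So $w$ has finite support for every $x\in\mathcal D(B)$. Let $m(x)$ be the largest index in this support, with $m(x)=0$ if $w=0$. Then

$$|Bx|\ge\beta_{m(x)}\quad\text{whenever }m(x)\ge1. \tag{3.3}$$

By (3.2), $g(x)\ge\sum_{n\ge1}\beta_n|x_n|=g(P_Vx)$. Hence, for $z\in V$, replacing $x$ by $P_Vx$ does not increase $rg(x)+\frac12\|x-z\|^2$. The unique minimizer $J_rz$ therefore lies in $V\cap\mathcal D(B)\subseteq E$. Thus

$$J_r(V)\subseteq E\quad\text{for all }r>0. \tag{3.4}$$

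*Step 2: the operator $A$.* The map $y\mapsto\mu(y)=(-y_n/\alpha_n)_{n\ge0}$ is linear, injective and bounded from $\ell^2$ to $\ell^1$. With the notation of Lemma 2.4, put $h(y)=Q_1(\mu(y))$ if $\mu(y)\in\Delta$, and $h(y)=\infty$ otherwise. The function $h$ is proper, lower semicontinuous, and strictly convex on its domain.

Let $A_0=\partial h^*=(\partial h)^{-1}$. The elements of $A_0x$ are the maximizers of $\langle x,y\rangle-h(y)$, so $A_0$ is single valued on its domain. For $y\in\operatorname{dom}h$ and $\mu=\mu(y)$,
$$\langle x,y\rangle-h(y)=\sum_{n\ge0}\mu_nl_n-Q_1(\mu),\qquad l_n=-\alpha_nx_n.$$
Here $l_0=-x_0/2$, and $l_n=-x_0-\alpha_nw_n$ for $n\ge1$.

Suppose that $w$ has finite support, and define $m=m(x)$ as above. Then $l_n=-x_0$ for all $n\ge m+1$. Lemma 2.4 applies with $i=m+1$, and its maximizer $\mu$ has finite support. Therefore $x\in\mathcal D(A_0)$ and

$$A_0x=-\sum_{n=0}^{m+1}\mu_n\alpha_ne_n,\qquad\|A_0x\|\le\alpha_{m+1}. \tag{3.5}$$

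Put $\sigma=1/(4\|p\|^2)$ and $A=\sigma I+A_0$. This is the subdifferential of a strongly convex function. By (3.3) and (3.5), $\mathcal D(B)\subseteq\mathcal D(A)$ and
$$\|Ax\|\le\psi(|Bx|)+\alpha_1+\sigma\|x\|\quad\text{on }\mathcal D(B).$$
So (d$_\psi$) holds.

If $x\in E$, then $w=x$ and $l_0=0=l_{m+1}$. Hence $\mu_0=0$ by Lemma 2.4(i), and $A(E)\subseteq E$. Together with (3.4), this shows that every reachable point lies in $E$.

*Step 3: the solution.* At $x=p$ we have $l_0=-1/2$ and $l_n=-1$ for $n\ge1$. Lemma 2.4(ii) gives $Ap=\sigma p-e_0/2$. Since $\sigma/\alpha_n\le\beta_n$ for $n\geq 1$, every $x\in H$ satisfies
$$\langle-Ap,x\rangle=\tfrac12x_0-\sigma x_0\|p\|^2-\sigma\langle p,w\rangle=\tfrac14x_0-\sigma\sum_{n\ge1}\frac{w_n}{\alpha_n}\le g(x).$$
Equality holds at $x=p$. So $-Ap\in Bp$, and strong monotonicity gives $\Gamma=\{p\}$. □

**Remarks 2**

**2.1.** Fix $\psi$. By Theorem 3.2, and Theorem 3.1 with $F=I$ and $z^1=0$, every solvable problem with $B=\partial g$ and (d$_\psi$) has a solution in the closure of its reachable points if and only if (o) holds. Under (o), the single method (1.6) solves all these problems.

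**2.2.** In a nonseparable space the linear-span restriction can be dropped. Consider any deterministic algorithm that submits arbitrary pairs $(z,r)$ and receives $(J_rz,AJ_rz)$. Take $H=V\oplus\ell^2(\Lambda)$ with $\Lambda$ uncountable. For $\iota\in\Lambda$, let the coordinate $\iota$ play the role of $x_0$, and put $A=\sigma I$ and $B=0$ on the other coordinates of $\ell^2(\Lambda)$.

For a query $z=(v,z')$ with $z'_\iota=0$, the two answers are $(J_rv,z')$ and $(AJ_rv,\sigma z')$. These formulas do not involve $\iota$. Run the algorithm with these answers. Its queries and outputs use only countably many coordinates, so some $\iota$ is never used. On the problem with this $\iota$ the run is the same, and all outputs are at distance at least $1$ from the solution.

We turn to rates. Let $\psi>0$ be nondecreasing. Denote by $\mathcal P_\psi$ the class of solvable problems (1.1), in arbitrary Hilbert spaces, for which

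- $B=\partial g$ and $0\in B0$;
- $A=I+A_0$, where $A_0$ is single valued and maximal monotone;
- $\mathcal D(B)\subseteq\mathcal D(A_0)$, and $\|A_0x\|\le\psi(|Bx|)$ on $\mathcal D(B)$.

Such a problem has a unique solution $p$. We use (1.6) with $c=1$, without the term $t_kF$, and with a constant step $\rho\in(0,1]$:

$$z^1=0,\qquad x^k=J_1z^k,\qquad z^{k+1}=(1-\rho)z^k-\rho A_0x^k. \tag{3.6}$$

The point $x^{N+1}$ is $N$-reachable. For minimization problems, (3.6) is a mirror descent iteration of the kind studied in [5]. Our lower bounds come from a finite version of the preceding construction.

**Lemma 3.1.** *Let $m,N\ge1$ and $0<\beta_1\le\dots\le\beta_m$. Let $\alpha_n>\beta_n$ for $n\le m$, and let $\alpha_{m+1}>0$. Put*
$$S_0=0,\qquad S_n=(\beta_1^2+\dots+\beta_n^2)^{1/2},\qquad\Pi=\prod_{n=1}^m(1-\beta_n/\alpha_n)^{-1},$$
*and suppose that*

$$(\alpha_n^2+S_{n-1}^2)^{1/2}+1\le\psi(S_{n-1}),\qquad1\le n\le m+1. \tag{3.7}$$

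*Then $\mathcal P_\psi$ contains a problem in $\mathbb R^{m+2N}$, with $A$ a Lipschitz continuous gradient, such that every $N$-reachable point $x$ satisfies*
$$\|x-p\|^2\ge\tfrac15\min\{\alpha_{m+1}^2/N,\ 2\beta_1/\Pi\}.$$

*Proof.* Define $\alpha>0$ by $\alpha^2=\min\{\alpha_{m+1}^2,2N\beta_1/\Pi\}$. For $m<n\le m+2N$, reset $\alpha_n=\alpha$ and put $\beta_n=0$. Then (3.7) holds for all $n\le m+2N$. Write $\beta=\sum_n\beta_ne_n$ and
$$a_n=\alpha_ne_n+\sum_{j<n}\beta_je_j.$$

Define a vector $\bar p$ with positive coordinates by
$$\bar p_n=\frac\alpha{2N}\quad(n>m),\qquad(\alpha_n-\beta_n)\bar p_n=\alpha_{n+1}\bar p_{n+1}\quad(n\le m).$$
These relations say that $\langle a_n,\bar p\rangle$ does not depend on $n$. Let $y=\sum_{n\le m}\bar p_ne_n$. By telescoping,
$$\beta_1\|y\|\le\sum_{n\le m}\beta_n\bar p_n\le\alpha_1\bar p_1=\frac{\Pi\alpha^2}{2N}\le\beta_1,$$
so $\|y\|\le1$.

Let $g(x)=\langle\beta,x\rangle$ on the nonnegative orthant and $g=\infty$ elsewhere. Then $0\in B0$. For $\theta>0$ let
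$$f_\theta(x)=\max_{\mu\in\Delta}\Big\{-\sum_n\mu_n\langle a_n,x\rangle-Q_\theta(\mu)\Big\},\qquad A_0x=\nabla f_\theta(x)-y.$$
In finite dimension $Q_\theta$ is strongly convex. So $f_\theta$ has the Lipschitz continuous gradient $-\sum_n\mu_na_n$, where $\mu$ is the maximizer.

*The growth condition.* Let $x\ge0$. Let $i$ be the first index with $x_i=0$, or the last index if there is none. Then $|Bx|\ge S_{i-1}$, and $\langle a_n,x\rangle\ge\langle a_i,x\rangle$ for $n>i$. By Lemma 2.4 and (3.7),
$$\|A_0x\|\le\max_{n\le i}\|a_n\|+1\le\psi(S_{i-1})\le\psi(|Bx|).$$

*The solution.* The solution $p$ is the minimizer of $\frac12\|x-y\|^2+f_\theta(x)+g(x)$. Consider the same problem with $f_0(x)=\max_n(-\langle a_n,x\rangle)$ in place of $f_\theta$. All pieces of $f_0$ are active at $\bar p$. Hence
$$-\frac1{2N}\sum_{n>m}a_n=-\beta-(\bar p-y)\in\partial f_0(\bar p),\qquad\beta\in\partial g(\bar p),$$
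and $\bar p$ is the minimizer of this second problem. Both objectives are $1$-strongly convex, and $0\le f_\theta-f_0\le\theta$. It follows that $\|p-\bar p\|^2\le\theta$.

*The reachable points.* Let $X_k=\operatorname{span}\{e_1,\dots,e_{m+k}\}$. The resolvent $J_rx=(x-r\beta)_+$ maps $X_k$ into itself. If $x\in X_k$ and $k<2N$, then $\langle a_n,x\rangle$ has the same value for all $n\ge m+k+1$. So $Ax\in X_{k+1}$ by Lemma 2.4. Thus all $N$-reachable points lie in $X_N$. The squared distance from $\bar p$ to $X_N$ is $\alpha^2/(4N)$. For small $\theta$, the squared distance from $p$ to $X_N$ is therefore at least $\alpha^2/(5N)$. □

**Theorem 3.3.** *Let $\psi>0$ be nondecreasing, and put $\Psi(R)=\int_0^Rds/\psi(s)$. Let $R>0$ and $N\ge1$.*

(i) *If $N\ge\Psi(R)$, then on every problem in $\mathcal P_\psi$, method* (3.6) *with $\rho=\Psi(R)/N$ satisfies*
$$\|x^{N+1}-p\|^2\le\psi(0)^2e^{-\Psi(R)}+\frac{4\Psi(R)\psi(R)^2}N.$$

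(ii) *If $\psi(s)\ge2(1+s)$ for all $s$, then there is a finite-dimensional problem in $\mathcal P_\psi$, depending on $N$ and $R$, with $A$ a Lipschitz continuous gradient, such that every $N$-reachable point $x$ satisfies*
$$\|x-p\|^2\ge\frac1{20}\min\Big\{e^{-30\Psi(R)},\ \frac{\psi(R)^2}N\Big\}.$$

*Proof.* (i) Put $b^k=z^k-x^k$, $d^k=Ax^k+b^k=z^k+A_0x^k$ and $D_k=D(p,z^k)$. By (2.1), (2.2) and the strong monotonicity of $A$,

$$\langle d^k,x^k-p\rangle\ge D_k+\tfrac12\|x^k-p\|^2. \tag{3.8}$$

Since $x^1=0$ and $\|d^1\|\le\psi(0)$, this gives $D_1\le\psi(0)\|p\|-\frac12\|p\|^2\le\frac12\psi(0)^2$. By Lemma 2.1(ii), $\|b^k\|\le\|z^k\|$, and hence $\|A_0x^k\|\le\psi(\|z^k\|)$.

Consider any $\rho\in(0,1]$ for which $\|z^k\|\le R$ for all $k\le N$. Each $z^k$ is a convex combination of $0$ and the vectors $-A_0x^j$, $j<k$. So $\|d^k\|\le2\psi(R)$ for $k\le N$. Lemma 2.2 and (3.8) give $D_{k+1}\le(1-\rho)D_k+2\rho^2\psi(R)^2$. Therefore

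$$\|x^{N+1}-p\|^2\le2D_{N+1}\le\psi(0)^2e^{-\rho N}+4\rho\psi(R)^2. \tag{3.9}$$

Finally, $\|z^{k+1}\|\le\|z^k\|+\rho\psi(\|z^k\|)$. As $\psi$ is nondecreasing, this implies $\Psi(\|z^{k+1}\|)\le\Psi(\|z^k\|)+\rho$. For $\rho=\Psi(R)/N$ we thus have $\|z^k\|\le R$ for $k\le N$, and (3.9) is the assertion.

(ii) Starting from $S_0=0$, define
$$\beta_n=\tfrac12(1+S_{n-1}),\qquad\alpha_n=\tfrac12\psi(S_{n-1}),\qquad S_n^2=S_{n-1}^2+\beta_n^2.$$
The assumption on $\psi$ gives (3.7) and $\beta_n/\alpha_n\le\frac12$. Also $S_{n-1}\le2\beta_n$ and $1+S_n\le3\beta_n$, so
$$S_n-S_{n-1}=\frac{\beta_n^2}{S_n+S_{n-1}}\ge\frac{\beta_n}5\ge\frac{1+S_n}{15}.$$
Hence $S_n\to\infty$, and
$$\frac{\beta_{n+1}}{\alpha_{n+1}}=\frac{1+S_n}{\psi(S_n)}\le15\big(\Psi(S_n)-\Psi(S_{n-1})\big),\qquad n\ge1.$$
Choose $m$ with $S_{m-1}<R\le S_m$. The first factor of $\Pi$ is at most $2$, and $(1-u)^{-1}\le e^{2u}$ on $[0,\frac12]$. So $\Pi\le2e^{30\Psi(R)}$. Since $\alpha_{m+1}\ge\psi(R)/2$ and $\beta_1=\frac12$, Lemma 3.1 completes the proof. □

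For a linear relative bound, both estimates can be sharpened.

**Theorem 3.4.** *Let $\psi(s)=\kappa s+2$ with $\kappa>1$, and let $N\ge2$.*

(i) *On every problem in $\mathcal P_\psi$, method* (3.6) *with $\rho=\dfrac{\ln N}{(2\kappa-1)N}$ satisfies*
$$\|x^{N+1}-p\|^2\le C_\kappa N^{-1/(2\kappa-1)}\ln N,$$
*where $C_\kappa$ depends only on $\kappa$.*

(ii) *There is a finite-dimensional problem in $\mathcal P_\psi$, depending on $N$, for which every $N$-reachable point $x$ satisfies*
$$\|x-p\|^2\ge\frac{N^{-\log_2(1+1/\kappa)}}{5(\kappa+1)}.$$

*Proof.* (i) Put $\gamma=1/(2\kappa-1)$. From (3.6) and $\|A_0x^k\|\le\psi(\|z^k\|)$ we get
$$\|z^{k+1}\|\le(1+(\kappa-1)\rho)\|z^k\|+2\rho.$$
So $\|z^k\|\le R:=2N^{(\kappa-1)\gamma}/(\kappa-1)$ for $k\le N$. Since $e^{-\rho N}=N^{-\gamma}$ and $2(\kappa-1)\gamma-1=-\gamma$, the assertion follows from (3.9).

(ii) Take
$$\alpha_n^2=\Big(\frac{2\kappa}{\kappa+1}\Big)^{n-1},\qquad\beta_n=\frac{\alpha_n}{\kappa+1}.$$
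Then $\alpha_{n+1}^2-\alpha_n^2=(\kappa^2-1)\beta_n^2$. Hence $\alpha_n^2+S_{n-1}^2=1+\kappa^2S_{n-1}^2$, and (3.7) holds. Moreover $\Pi=(1+1/\kappa)^m$ and $\alpha_{m+1}^2=2^m/\Pi$.

Choose $m$ with $2^{m-1}\le N<2^m$. Lemma 3.1 gives the lower bound $2/(5(\kappa+1)\Pi)$, and $\Pi\le2N^{\log_2(1+1/\kappa)}$. □

**Remarks 3**

**3.1.** For $0\le\kappa\le1$ we have $\|z^k\|\le2\rho N$ for $k\le N$. With $\rho=(\ln N)/N$, estimate (3.9) gives the squared error $O(N^{-1}\ln^3N)$. So the attainable exponent drops below $1$ exactly when $\kappa$ exceeds $1$. By Theorem 3.4, it is of order $1/\kappa$ for large $\kappa$.

**3.2.** For $\psi(s)=2(1+s)\ln(e+s)$ we have $\Psi(R)=\frac12\ln\ln R+O(1)$. Take $R=N^{1/3}$ in Theorem 3.3(i) and $R=N$ in (ii). For large $N$, the best worst-case squared error then lies between constant multiples of $(\ln N)^{-15}$ and $(\ln N)^{-1/2}$.

**3.3.** Suppose that $\psi(s)\ge2(1+s)$ and that (o) fails. Taking $R$ large in Theorem 3.3(ii) gives the lower bound $\frac1{20}e^{-30\Psi(\infty)}$ for every $N$. Thus no uniform rate exists, even among finite-dimensional problems in $\mathcal P_\psi$ with maximal $T$.

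## 4. Examples

**Example 4.1** (a sum that is not maximal). In $\ell^2$ with basis $e_1,e_2,\dots$, let $B$ be the self-adjoint operator with $Be_n=16^ne_n$, and let $Ue_n=e_{n+1}$. Put $L_0=(2I+4U)B$ on $\mathcal D(B)$. With $y_n=4^nx_n$,
$$\langle L_0x,x\rangle=2\sum_ny_n^2+\sum_ny_ny_{n+1}\ge0.$$
By a theorem of Phillips [19], every densely defined monotone linear operator has a single-valued maximal monotone linear extension. Let $L$ be such an extension of $L_0$, and put $Ax=Lx-(L_0+B)e_1$. Then
$$Tx=(3I+4U)B(x-e_1),\qquad\Gamma=\{e_1\}.$$

The operator $T$ is strongly monotone, and its range is orthogonal to the vector $((-3/4)^n)_n$. A maximal strongly monotone operator is surjective, so $T$ is not maximal. Nevertheless (d$_\psi$) holds with $\psi(s)=6s$. Hence (1.6) converges strongly to $e_1$ for every $c>0$.

For comparison, run (1.2) from $x^1=0$ with a constant parameter $r>0$. Each step multiplies the error by a lower bidiagonal matrix. Its subdiagonal entries are nonzero, and its diagonal entries
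$$\nu_n=\frac{1-2r16^n}{1+r16^n}<1$$
decrease strictly to $-2$. The $n$th coordinate of $x^{k+1}-e_1$ is therefore a fixed nonzero multiple of
$$\sum_{j\le n}\nu_j^k\prod_{i\le n,\ i\ne j}(\nu_j-\nu_i)^{-1}.$$
When $\nu_n<-1$, the term with $j=n$ dominates, and this coordinate grows geometrically in $k$. So the operator $T_r$, on which (1.2)–(1.4) are built, has an unbounded orbit for every $r>0$.

**Example 4.2** (the assumption $B=\partial g$ cannot be omitted). In $L^2(\mathbb R)$, let $Bx=x'$ and $Ax=x-2x'-\chi_{[0,1]}$, both with domain $H^1(\mathbb R)$. Since $B$ is skew-adjoint, $A$, $B$ and $T$ are maximal monotone. Condition (d$_\psi$) holds with $\psi(s)=2s$, which satisfies (o).

The functions that vanish on $(-\infty,0)$ form a closed subspace. It is preserved by $A$ and by the resolvents
$$(J_rz)(t)=\frac1r\int_{-\infty}^te^{-(t-s)/r}z(s)\,ds.$$
So it contains all reachable points. The solution $p(t)=\int_t^\infty e^{t-s}\chi_{[0,1]}(s)\,ds$ equals $(1-e^{-1})e^t$ for $t<0$, and lies outside this subspace.

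## 5. Conclusion

When the backward operator is a subdifferential, Osgood's condition on $\psi$ decides whether linear-span forward-backward methods can solve all solvable inclusions satisfying (d$_\psi$). Under this condition, one explicit method with an arbitrary fixed resolvent parameter converges strongly to the solution of (1.5), without continuity of $A$ or maximality of $A+B$. On the classes $\mathcal P_\psi$ with $\psi(s)\ge2(1+s)$, the Osgood integral also bounds the attainable error from both sides.

Two questions remain open. The first is the exact exponent between the two bounds of Theorem 3.4. The second is whether the single unsolvable problem of Theorem 3.2 can be chosen with $A+B$ maximal. For maximal sums we have shown only that no uniform rate exists (Remark 3.3).
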